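# Combinatorial Allocation Bandits with Mutually Insured Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

A matching platform that learns from feedback makes mistakes, and the firms that bear them may leave. Combinatorial Allocation Bandits (CAB) give each of $K$ arms a concave satisfaction, but the usual regret controls only the sum over arms. We ask how many matches the worst-treated arm must lose relative to its optimal share, and how this depends on the size of the market. For smooth, strictly concave satisfaction and $\Theta(K)$ users per round, the minimax loss over $T$ rounds is $T^{2/3}$ for $K\le T^{1/3}$, then $T^{3/4}K^{-1/4}$ up to $K=T$, and $\sqrt T$ afterwards. These rates are tight up to logarithms and a factor of the dimension $d$, the last one when $d\gtrsim\log K$. Large markets therefore protect their arms better than small ones. Our polynomial-time algorithm achieves this by taxing all arms and compensating those that might be underserved. We also determine the price of this insurance. For $K\le T$, holding every arm's loss to a feasible level $W\ll T^{2/3}$ costs $T^3/W^3$ in total satisfaction, up to logarithms and powers of $d$.

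## 1 Introduction

A job-matching platform recommends firms to arriving users and learns which recommendations succeed. Shibukawa, Tanaka, Saito and Ito (2026) argue that it should not simply maximize matches, because neglected firms leave. In their model, CAB, the platform allocates $N$ users to $K$ arms in each round. Feedback follows a generalized linear model (GLM), and each arm derives a concave satisfaction from its expected number of matches. Their algorithm CAB-UCB has approximate regret $\tilde O(d\sqrt{NT}+dN)$ for the total satisfaction.

The decision to leave, however, is made by a single firm. The optimal allocation gives each arm a share of the matches, and a bound on the total says little about who falls short. Near the optimum, moving users between arms may change the total only to second order. By strong concavity, a total regret of $\sqrt{KT}$ therefore yields only $K^{1/4}T^{3/4}$ for a single arm, which worsens as the market grows.

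A large market could indeed be harder for an individual arm, since estimation errors accumulate along chains of arms that compete for users. It could also be easier, since there are more arms over which to spread a loss. We ask which effect wins, and what the platform must pay to protect every arm.

Fairness constraints (Li et al., 2019) do not answer this question. They enforce quotas known in advance, whereas an optimal share depends on the unknown parameter. Participant-level regret has been studied in mechanism design (Kandasamy et al., 2023), where the rate is $T^{2/3}$ and the bounds grow with the number of participants.

### 1.1 Our contributions

First, we determine the minimax regret of the worst-treated arm, with adversarial contexts and GLM feedback.

| Market size | Upper bound, $\tilde O$ (Theorems 1, 2) | Lower bound, $\Omega$ (Theorem 3) |
|---|---|---|
| $K\le T^{1/3}$ | $d^{2/3}T^{2/3}$ | $T^{2/3}$ |
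| $T^{1/3}\le K\le T$ | $\sqrt d\,T^{3/4}K^{-1/4}+d\sqrt T$ | $T^{3/4}K^{-1/4}$ |
| $K\ge T$ | $d\sqrt T$ | $\sqrt T$, if $d\ge1+16\ln K$ |

The main result is the improvement on $T^{2/3}$ in large markets. It uses no monetary transfers, only a redistribution of users.

Second, we determine the cost of this improvement. Arm-wise regret $\tilde O(T^{2/3})$ is compatible with total regret $\tilde O(\sqrt{KT}+K)$. In contrast, any algorithm with arm-wise regret $W\le cT^{2/3}$, for a small constant $c$, has total regret $\Omega(T^3/W^3)$, which is at least linear in $T$. For $K\le T$, one parameter of our algorithm traces this entire trade-off.

Related work is discussed in Appendix A.

### 1.2 Technical challenges

To compensate an arm, the platform needs an upper confidence bound on its share. A share is a global function of all match qualities, and different arms are owed the most under different plausible parameters. We need one vector that dominates all plausible share vectors and still has a small total excess.

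We obtain it from an artificial market. Users choose arms by their optimistic match qualities, but an uncertain user takes up extra room on the chosen arm. An exponentially weighted comparison shows that the loads in this market nearly dominate the true shares at every arm (Lemma 5). Their total excess depends only on the uncertainty of the pairs that are actually played, so it shrinks as the platform learns.

This market uses one set of weights for choices and another for loads, so it is not an instance of the original optimization problem. We compute its equilibrium by an ascending auction.

## 2 Preliminaries

**Notations.** Write $[K]=\{1,\dots,K\}$, $z_+=\max\{z,0\}$ and $\|x\|_V=\sqrt{x^\top Vx}$. The letters $C,c$ denote positive constants that depend only on $r,\mu,D,\sigma,n$, which are introduced below. They may change between occurrences. The notation $\tilde O$ hides such constants and logarithms of $d,K,T$.

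### 2.1 Generalized linear models

Feedback with natural parameter $z$ has density $\exp(yz-\Psi(z))$ with respect to a fixed measure, and mean $\mu(z)=\Psi'(z)$. For $|z|\le D$, we assume that the centered feedback is $\sigma$-sub-Gaussian and that $0<\kappa_\mu\le\mu'(z)\le L_\mu$.

Put $\mu_{\min}=\mu(-D)$ and $\mu_{\max}=\mu(D)$, and assume $\mu_{\min}>0$. This positivity is implied by Assumption 1 of Shibukawa et al., under which $\mu\ge0$ and $\mu'\ge\kappa_\mu$ on $[-D-1,D+1]$. The logistic link is an example.

### 2.2 Lotteries

A *lottery* is a nonnegative $N\times K$ matrix $x$ whose rows sum to one. Given means $w_{ia}>0$, it induces the *loads* $\ell_a=\sum_ix_{ia}w_{ia}$. For differentiable concave $r$, a lottery maximizes $\sum_ar(\ell_a)$ if and only if

$$x_{ia}>0\ \Longrightarrow\ r'(\ell_a)w_{ia}\ge r'(\ell_b)w_{ib}\quad\text{for all }b.\tag{1}$$

If $r$ is strictly concave, all optimal lotteries have the same loads.

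## 3 Arm-wise regret in combinatorial allocation bandits

### 3.1 Problem setting

The protocol is that of CAB. An oblivious adversary fixes $\theta^*\in\Theta=\{\theta\in\mathbb R^d:\|\theta\|_2\le D\}$ and features $\phi_t(i,a)$ of norm at most one. In round $t$, the learner sees the features and chooses $\pi_t\colon[N]\to[K]$. It then observes conditionally independent feedback $y_t(i)$ with natural parameter $\phi_t(i,\pi_t(i))^\top\theta^*$.

**Assumption 1.** The known satisfaction function $r$ is twice continuously differentiable on $[0,\infty)$, with $r'>0$, $r''<0$ and $r'(z)\to0$ as $z\to\infty$. Moreover, $2\le K\le N\le nK$ for a fixed $n\ge2$.

Examples are $1-e^{-z}$, $z/(1+z)$ and $\ln(1+z)$.

Let $w_t(i,a)=\mu(\phi_t(i,a)^\top\theta^*)$. The *share* $\ell_t^*(a)$ is the load of arm $a$ under an optimal lottery for $w_t$. The arm actually receives $L_t(a)=\sum_{i\in\pi_t^{-1}(a)}w_t(i,a)$. Let $\ell_t(a)$ be the conditional expectation of $L_t(a)$ given the earlier rounds. We define

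$$R_T(a)=\sum_{t=1}^T\big(\ell_t^*(a)-L_t(a)\big),\qquad \mathcal R_T^{\rm arm}=\max_aR_T(a)_+,$$

$$\mathcal R_T^{\rm sat}=\sum_{t=1}^T\sum_a\big(r(\ell_t^*(a))-r(\ell_t(a))\big).$$

The *arm-wise regret* $\mathcal R_T^{\rm arm}$ is the number of expected matches that the worst-treated arm is denied by the allocations actually made. The *total regret* $\mathcal R_T^{\rm sat}$ is the lottery version of the CAB regret, in which an arm's expected number of matches also averages over the platform's randomization.

**Remark 1.** The benchmark must be a lottery. Take two arms and three identical users, with $\phi(i,1)=-\phi(i,2)=e_1$ and $\theta^*=\pm\xi e_1$. The two instances are mirror images and become indistinguishable as $\xi\to0$. A best integral allocation gives at least two users to one arm, and to the other arm in the mirror instance. Every algorithm therefore trails it by $\Omega(T)$ at some arm in one of the instances. The same example rules out $r(z)=\min\{z,z_0\}$ with $z_0\ge3\mu_{\max}$, for which the optimal lottery is integral. Thus concavity without strictness is not enough.

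Define $H$ by $r'(H-1)=r'(3n\mu_{\max}+1)\mu_{\min}/\mu_{\max}$. For $z\in\mathbb R_{\ge0}^K$ and $v\in[\mu_{\min},\mu_{\max}]^K$, this definition gives

$$\min_bz_b\le3n\mu_{\max}+1\ \text{ and }\ a\in\arg\max_b r'(z_b)v_b\quad\Longrightarrow\quad z_a\le H-1.\tag{2}$$

By (1) and (2), all shares lie in $[0,H]$. Let $A>0$ and $B$ be the minimum and maximum of $-r''/r'$ on $[0,H]$. Then

$$A|z-z'|\le|\ln r'(z)-\ln r'(z')|\le B|z-z'|\qquad(z,z'\in[0,H]).\tag{3}$$

## 4 Algorithm and theoretical results

Both algorithms call the following routine with $\varepsilon=1/(KT)$. Its inputs are *values* $v_{ia}$, which govern the users' choices, and *sizes* $s_{ia}$, which govern the loads.

**Lemma 1 (auction).** Let $v_{ia}\in[\mu_{\min},\mu_{\max}]$, $v_{ia}\le s_{ia}\le3v_{ia}$ and $\varepsilon\in(0,1]$. With $\mathrm{poly}(K,1/\varepsilon)$ arithmetic operations and evaluations of $r'$, one can compute a lottery $x$ and levels $z\in[0,H]^K$ such that

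$$x_{ia}>0\ \Longrightarrow\ r'(z_b)v_{ib}\le e^{B\varepsilon}r'(z_a)v_{ia}\quad\text{for all }b,\tag{4}$$

$$\Big|z_a-\sum_ix_{ia}s_{ia}\Big|\le\varepsilon\quad\text{for all }a.\tag{5}$$

The construction is given in Appendix B.

### 4.1 Optimistic algorithm

Write $\phi_{t,i}=\phi_t(i,\pi_t(i))$ and $V_t=I_d+\sum_{t'<t}\sum_i\phi_{t',i}\phi_{t',i}^\top$. Let $\bar\theta_t$ minimize, over $\Theta$, the negative log-likelihood of the past feedback plus $\frac{\kappa_\mu}2\|\theta\|_2^2$. Put

$$\beta=D+\frac{\sigma}{\kappa_\mu}\sqrt{d\ln(1+NT/d)+2\ln(KT)}.$$

In round $t$, with $\phi=\phi_t(i,a)$, define the optimistic values and their *widths* by

$$v_{ia}=\min\big\{\mu_{\max},\ \mu(\phi^\top\bar\theta_t)+L_\mu\beta\|\phi\|_{V_t^{-1}}\big\},\qquad \eta_{ia}=\frac{2L_\mu\beta}{\mu_{\min}}\|\phi\|_{V_t^{-1}}+B\varepsilon.$$

**Algorithm 1.** In each round, run the auction with $s=v$ and set $\bar x=x$. Draw $\pi_t(i)$ from row $i$ of $\bar x$, independently over users.

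#### 4.1.1 Regret analysis

**Theorem 1.** Algorithm 1 satisfies

$$\mathbb E\mathcal R_T^{\rm arm}=\tilde O\big((dT)^{2/3}\big),\qquad\mathbb E\mathcal R_T^{\rm sat}=\tilde O\big(d\sqrt{KT}+dK\big).$$

Optimism alone thus prevents the arm-wise regret from growing polynomially with the market. The next algorithm makes it decrease.

### 4.2 Insured algorithm

The parameter $h\in(0,1]$ acts as a deductible: relative losses of order $h$ are not compensated.

**Algorithm 2.** In each round:

1. **Inflate.** Put $h_t=\max\{h,\max_{i,a}\eta_{ia}\}$. Run the auction with $s_{ia}=v_{ia}e^{\eta_{ia}/h_t}$ to obtain $(x,z)$.
2. **Probe.** Choose a pair $(i^\circ,a^\circ)$ of largest width. Obtain $x'$ from $x$ by moving user $i^\circ$ entirely to $a^\circ$.
3. **Compute claims.** Put $\Lambda_a=\big(e^{-2h}z_a-\sum_ix'_{ia}v_{ia}e^{-\eta_{ia}}\big)_+$ and $\Lambda=\sum_a\Lambda_a$.
4. **Tax and compensate.** Put $\tau=\min\{1/2,\Lambda/(N\mu_{\min})\}$ and $\bar x_{ia}=(1-\tau)x'_{ia}+\tau\Lambda_a/\Lambda$. If $\Lambda=0$, put $\bar x=x'$.
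5. **Allocate.** Draw $\pi_t(i)$ from row $i$ of $\bar x$, independently over users.

#### 4.2.1 Regret analysis

**Theorem 2.** For every $h\in(0,1]$, Algorithm 2 satisfies

$$\mathbb E\mathcal R_T^{\rm arm}=\tilde O\Big(hT+d\sqrt T+\frac{T+d^2h^{-3}}K\Big),$$

$$\mathbb E\mathcal R_T^{\rm sat}=\tilde O\big(d\sqrt{KT}+dK+T+d^2h^{-3}\big).$$

In particular, if $K\ge T^{1/3}$ and $h=\min\{1,(d^2/(KT))^{1/4}\}$, then

$$\mathbb E\mathcal R_T^{\rm arm}=\tilde O\big(\sqrt d\,T^{3/4}K^{-1/4}+d\sqrt T\big).$$

The term $T+d^2h^{-3}$ is the cost of the insurance, and the arms split it $K$ ways. The proofs of Theorems 1 and 2 are in Appendix C. They give the same arm-wise bounds for $\mathbb E\sum_t\max_a(\ell_t^*(a)-\ell_t(a))_+$, so the guarantees do not rely on good rounds offsetting bad ones.

### 4.3 Lower bounds

**Theorem 3.** Let $K\ge2$, $d\ge2$ and $T\ge1$, and fix any algorithm. Let $W$ and $S$ be the suprema of $\mathbb E\mathcal R_T^{\rm arm}$ and $\mathbb E\mathcal R_T^{\rm sat}$ over instances with $N\in\{K,K+1\}$ and features that are constant in time. Then:

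- (a) $W\ge c\min\{T^{2/3},\,T^{3/4}K^{-1/4}\}$.
- (b) If $W\le cT^{2/3}$, then $S\ge cT^3/W^3$.
- (c) If $d\ge1+16\ln K$, then $W\ge c\sqrt T-C$.

The proof is in Appendix D. Part (b) also holds for the standard regret of Shibukawa et al. This follows from Jensen's inequality, because the instance that witnesses (b) has an integral optimal lottery.

To see that (b) is tight, let $K\le T$ and take a target $W_0\in[T^{3/4}K^{-1/4},T^{2/3}]$. With $h=W_0/T$, Theorem 2 gives arm-wise regret $\tilde O(d^2W_0)$ and total regret $\tilde O(d^2T^3/W_0^3)$.

## 5 Conclusions

We determined how well a learning platform can protect each of its arms, and what this protection costs. Pooling starts to help at $K\approx T^{1/3}$ and brings the loss down to $\sqrt T$ at $K\approx T$. Three questions remain. We have not determined the optimal dependence on $d$. When $d$ is fixed and $K\gg T$, our bounds leave open whether the regret can fall below $\sqrt T$. Finally, our constants use an upper bound on the curvature of $r$, so strictly concave functions with kinks need a separate analysis.

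## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- J. Baek, V. Farias. Fair exploration via axiomatic bargaining. NeurIPS, 2021.
- M. Bansil. Computational semi-discrete optimal transport with general storage fees. arXiv:2007.03830, 2020.
- D. Bertsekas. The auction algorithm: a distributed relaxation method for the assignment problem. Annals of Operations Research, 1988.
- Y. Chen, J. Lu. Bandit allocational instability. arXiv:2602.07472, 2026.
- A. Christiansen, I. van der Hoog, E. Rotenberg. Local density and its distributed approximation. STACS, 2025.
- R. Garg, S. Kapoor. Auction algorithms for market equilibrium. Mathematics of Operations Research, 2006.
- K. Kandasamy, J. Gonzalez, M. Jordan, I. Stoica. VCG mechanism design with unknown agent values under stochastic bandit feedback. JMLR, 2023.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
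- F. Li, J. Liu, B. Ji. Combinatorial sleeping bandits with fairness constraints. INFOCOM, 2019.
- L. Liu, H. Mania, M. Jordan. Competing bandits in matching markets. AISTATS, 2020.
- C. Nash-Williams. Random walk and electric currents in networks. Proceedings of the Cambridge Philosophical Society, 1959.
- K. Pardeshi, S. Foubert, A. Singh. Online social welfare function-based resource allocation. arXiv:2602.01400, 2026.
- Y. Shibukawa, K. Tanaka, Y. Saito, S. Ito. Combinatorial allocation bandits with nonlinear arm utility. arXiv:2603.07005, 2026.
- H. Yamada, J. Komiyama, K. Abe, A. Iwasaki. Learning fair division from bandit feedback. AISTATS, 2024.

## Appendix A. Related work

**Learning concave welfare.** The model and the use of optimism for it are due to Shibukawa et al. (2026). Yamada et al. (2024) learn Nash-welfare allocations from bandit feedback, and Pardeshi et al. (2026) treat more general welfare functions. The regret in these works concerns aggregate welfare.

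**Regret of individual participants.** Kandasamy et al. (2023) compare welfare and participants' utilities with the VCG outcome, and establish the rate $T^{2/3}$ in a model with payments. Liu et al. (2020) give gap-dependent bounds for each agent in a matching market. Baek and Farias (2021) divide the asymptotic cost of exploration among groups. Chen and Lu (2026) relate regret to the variability of pull counts in multi-armed bandits.

**Stability and computation.** Bansil (2020) bounds the change of optimal loads in a related transport problem, with constants that grow with the number of sites. Our auction adapts those of Bertsekas (1988) and Garg and Kapoor (2006) to separate values and sizes. Lemma 4 uses the cutset argument of Nash-Williams (1959). Lemma 5 is a weighted relative of the level-set growth argument by which Christiansen et al. (2025) compare approximately and exactly balanced graph orientations.

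## Appendix B. Oracle construction

*Proof of Lemma 1.* Each user starts with one unit of unassigned mass, and each arm starts at level $z_a=\varepsilon$. A unit of user $i$'s mass has size $s_{ia}$ on arm $a$. Assigned mass is either *fresh* or *stale*. Put $\varepsilon'=\varepsilon/(3N\mu_{\max})$. While some user $i$ has unassigned mass above $\varepsilon'$, do the following.

1. Choose $a\in\arg\max_br'(z_b)v_{ib}$.
2. Move the currently unassigned mass of $i$ to $a$ as fresh mass, stopping early if the fresh size on $a$ reaches $z_a$.
3. Return just enough stale mass from $a$ to its owners to keep the total size on $a$ at most $z_a$.
4. If the fresh size equals $z_a$, declare all mass on $a$ stale and raise $z_a$ by $\varepsilon$.

At the end, give each user's remaining mass to an arm chosen as in step 1.

After each iteration, the total size on $a$ lies in $[z_a-\varepsilon,z_a]$. The final assignment adds at most $3\mu_{\max}N\varepsilon'=\varepsilon$, which proves (5).

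Some arm always has total size at most $3n\mu_{\max}$, and hence level at most $3n\mu_{\max}+1$. By (2), a chosen arm has level at most $H-1$. So all levels remain at most $H$.

Any mass on $a$ was placed when $a$ was a best arm for its owner and had level $z_a$ or $z_a-\varepsilon$. Levels only rise, so $r'(z_b)v_{ib}\le r'(z_a-\varepsilon)v_{ia}$. Together with (3), this proves (4).

There are at most $KH/\varepsilon$ pairs of an arm and a level, and each receives fresh size at most $H$. An iteration that raises no level places size at least $\mu_{\min}\varepsilon'$. Hence there are $O(NK/\varepsilon^2)$ iterations. ∎

## Appendix C. Details of Sections 4.1 and 4.2

### C.1 Technical lemmas

**Lemma 2.** With probability at least $1-1/(KT)$, in every round and for all $i,a$, the mean $w_{ia}=w_t(i,a)$ satisfies

$$w_{ia}\le v_{ia}\le e^{\eta_{ia}-B\varepsilon}w_{ia}.\tag{6}$$

*Proof.* Let $Z_t=\sum_{t'<t}\sum_i\big(y_{t'}(i)-\mu(\phi_{t',i}^\top\theta^*)\big)\phi_{t',i}$. Theorem 1 of Abbasi-Yadkori et al. (2011) states that, for predictable features and conditionally $\sigma$-sub-Gaussian noise, with probability at least $1-\delta$,

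$$\|Z_t\|_{V_t^{-1}}^2\le\sigma^2\big(\ln\det V_t+2\ln(1/\delta)\big)\quad\text{for all }t.$$

Take $\delta=1/(KT)$, and note that $\ln\det V_t\le d\ln(1+NT/d)$ for $t\le T+1$.

The objective defining $\bar\theta_t$ has Hessian at least $\kappa_\mu V_t$ on $\Theta$. Its gradient at $\theta^*$ is $\kappa_\mu\theta^*-Z_t$. First-order optimality therefore gives

$$\kappa_\mu\|\bar\theta_t-\theta^*\|_{V_t}^2\le\langle Z_t-\kappa_\mu\theta^*,\bar\theta_t-\theta^*\rangle,$$

so $\|\bar\theta_t-\theta^*\|_{V_t}\le\beta$. It follows that $w_{ia}\le v_{ia}\le w_{ia}+2L_\mu\beta\|\phi_t(i,a)\|_{V_t^{-1}}$, which implies (6). ∎

For the lottery $\bar x$ played in round $t$, put

$$J_t=\sum_{i,a}\bar x_{ia}\|\phi_t(i,a)\|_{V_t^{-1}}^2,\qquad\bar I_t=\sum_{i,a}\bar x_{ia}\eta_{ia}^2.$$

Call the round *regular* if $J_t\le1$.

**Lemma 3.** The expected number of irregular rounds is $\tilde O(d)$, and $\mathbb E\sum_{t\text{ regular}}\bar I_t=\tilde O(d^2)$.

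*Proof.* If $Q$ is a sum of independent $[0,1]$-valued variables, convexity gives

$$\mathbb Ee^{-\lambda Q}\le\exp\big(-(1-e^{-\lambda})\mathbb EQ\big)\qquad(\lambda>0).\tag{7}$$

Given the past, $Q_t=\sum_i\|\phi_{t,i}\|_{V_t^{-1}}^2$ is such a sum, with mean $J_t$. Moreover,

$$\ln\det V_{t+1}-\ln\det V_t\ge\ln(1+Q_t)\ge1-e^{-Q_t}.$$

By (7), the conditional mean of the right side is at least $1-e^{-J_t/2}\ge\min\{1,J_t\}/3$. Hence $\mathbb E\sum_t\min\{1,J_t\}\le3d\ln(1+NT/d)$. Both claims follow, since $\bar I_t\le C\beta^2J_t+C/T$. ∎

### C.2 Analysis of one round

Fix a round in which (6) holds, and drop its index from the loads. Let $x^*$ be an optimal lottery and let $(x,z)$ be the output of the auction. Put

$$p_a=r'(z_a),\qquad u_a=\ln\frac{p_a}{r'(\ell_a^*)},\qquad\Delta_a=\ell_a^*-z_a,$$

$$q_i=\max_bp_bv_{ib},\qquad I=\sum_{i,a}x_{ia}\eta_{ia}^2.$$

By (3), $u_a$ and $\Delta_a$ have the same sign, and $A|\Delta_a|\le|u_a|\le B|\Delta_a|$. All $p_a$ and $q_i$ lie between positive constants. We also have $I\ge KB^2\varepsilon^2$, and $\sum_ix_{ia}\le C$ by (5). Fix $C_0$ such that $e^{B\varepsilon}(z+\varepsilon)\le z+C_0\varepsilon$ for all $z\in[0,H]$ and $\varepsilon\in(0,1]$.

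From (4) and (6),

$$p_b\ell_b^*\le\sum_iq_ix_{ib}^*,\qquad q_ix_{ia}\le e^{B\varepsilon}p_av_{ia}x_{ia}\le e^{\eta_{ia}}p_aw_{ia}x_{ia}.\tag{8}$$

If $x_{ib}^*x_{ia}>0$, then $p_bw_{ib}\le q_i\le e^{\eta_{ia}}p_aw_{ia}$, while (1) gives $r'(\ell_b^*)w_{ib}\ge r'(\ell_a^*)w_{ia}$. Dividing these inequalities yields

$$x_{ib}^*x_{ia}>0\ \Longrightarrow\ u_b\le u_a+\eta_{ia}.\tag{9}$$

Only the width of the pair chosen by the auction appears in (9).

**Lemma 4.** Under Algorithm 1, $\max_a(\ell_a^*-\ell_a)\le C(\bar I_t\ln K)^{1/3}$.

*Proof.* Here $I=\bar I_t$. Since shares are at most $H$, we may assume $I\le1$. Define $F(b,a)=\sum_iq_ix_{ib}^*x_{ia}$, and extend it additively to pairs of sets. For $E\subseteq[K]$, (8) and (5) give

$$\sum_{b\in E}p_b\ell_b^*\le F(E,[K])\le F(E,E^c)+F([K],E)\le F(E,E^c)+\sum_{a\in E}p_a(z_a+C_0\varepsilon).$$

Order the arms so that $u_1\ge\dots\ge u_K$, and suppose that $U=u_1>4BC_0\varepsilon$. Let $k$ be the number of arms with $u_b>U/2$. Each of them has $\Delta_b-C_0\varepsilon\ge U/(4B)$. Hence $F([j],[j]^c)\ge cjU$ for $j\le k$, and in particular $k<K$.

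Put $g_j=u_j-u_{j+1}$. For $b<a$ we have $\sum_{j=b}^{a-1}g_j^2\le(u_b-u_a)^2$. With (9), this gives

$$cU\sum_{j\le k}jg_j^2\le\sum_{j\le k}F([j],[j]^c)g_j^2\le\sum_{b<a}F(b,a)(u_b-u_a)^2\le CI.$$

By Cauchy–Schwarz, $U^2/4\le(\sum_{j\le k}g_j)^2\le(1+\ln K)\sum_{j\le k}jg_j^2$. Thus $U^3\le CI\ln K$. Including the case $U\le4BC_0\varepsilon$, we obtain $\max_a\Delta_a\le C(I\ln K)^{1/3}+C\varepsilon$.

Finally, (5), (6) and Cauchy–Schwarz give $z_a-\ell_a\le\varepsilon+\mu_{\max}\sum_ix_{ia}\eta_{ia}\le\varepsilon+C\sqrt I$. The claim follows from $\varepsilon\le C\sqrt I\le CI^{1/3}$. ∎

The next lemma shows that the inflated levels serve as upper confidence bounds for all shares at once.

**Lemma 5.** Under Algorithm 2, $\max_a(\ell_a^*-z_a)\le Ch_t\ln K$.

*Proof.* Use (8), (9), the identity $s_{ia}=v_{ia}e^{\eta_{ia}/h_t}$ and (5):

$$\begin{aligned}\sum_bp_b\ell_b^*e^{u_b/h_t}&\le\sum_{i,a,b}q_ix_{ib}^*x_{ia}e^{u_b/h_t}\le\sum_{i,a}q_ix_{ia}e^{(u_a+\eta_{ia})/h_t}\\&\le e^{B\varepsilon}\sum_ap_ae^{u_a/h_t}\sum_ix_{ia}s_{ia}\le\sum_ap_a(z_a+C_0\varepsilon)e^{u_a/h_t}.\end{aligned}$$

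Therefore

$$\sum_ap_a(\Delta_a-C_0\varepsilon)e^{u_a/h_t}\le0.\tag{10}$$

We claim that every summand is at least $-Ch_t$. Note that $h_t\ge B\varepsilon$.

- If $\Delta_a\ge C_0\varepsilon$, the summand is nonnegative.
- If $0\le\Delta_a<C_0\varepsilon$, then $u_a/h_t\le C_0$, and the summand is at least $-C\varepsilon$.
- If $\Delta_a<0$, then $|\Delta_a|e^{u_a/h_t}\le|\Delta_a|e^{-A|\Delta_a|/h_t}\le h_t/A$. The summand is at least $-p_a(h_t/A+C_0\varepsilon)$.

By (10), every summand is then at most $CKh_t$. If $\Delta_a\ge C_0\varepsilon+h_t$, its summand is at least $ch_te^{A\Delta_a/h_t}$, so $\Delta_a\le Ch_t\ln K$. Otherwise $\Delta_a\le Ch_t$. ∎

**Lemma 6.** Under Algorithm 2, $I\le2\bar I_t$ and $\Lambda\le C(1+\bar I_th^{-3})$. Moreover,

$$\max_a(\ell_a^*-\ell_a)\le C\big(h+\bar I_t^{1/2}\big)\ln K+C\,\frac{1+\bar I_th^{-3}}K.$$

*Proof.* The probe uses a pair of largest width, and $\bar x\ge x'/2$. Hence $I\le2\bar I_t$ and $h_t\le h+(2\bar I_t)^{1/2}$.

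For any width $\eta$, we have $\eta\le h_t$, and so

$$e^{\eta/h_t}-e^{-\eta}\le2\eta/h_t+\eta\le3\eta/h.\tag{11}$$

Consider $e^{\eta/h_t-2h}-e^{-\eta}$. If $\eta\le h^2$, it is at most $e^{-h}-e^{-\eta}\le0$. If $\eta>h^2$, it is at most $3\eta^2/h^3$ by (11). The probe removes one unit of mass from $x$, so (5) gives

$$\Lambda\le K\varepsilon+\mu_{\max}+3\mu_{\max}Ih^{-3}.$$

This proves the bound on $\Lambda$.

Suppose that $\tau=\Lambda/(N\mu_{\min})$. The compensation then gives arm $a$ an expected load of at least $\Lambda_a$. Since $w_{ia}\ge v_{ia}e^{-\eta_{ia}}$,

$$\ell_a\ge(1-\tau)\sum_ix'_{ia}v_{ia}e^{-\eta_{ia}}+\Lambda_a\ge(1-\tau)e^{-2h}z_a\ge z_a-(\tau+2h)H.$$

Otherwise $\Lambda>N\mu_{\min}/2$, and $z_a-\ell_a\le H\le C\Lambda/N$. In both cases $z_a-\ell_a\le C(h+\Lambda/K)$. Adding Lemma 5 completes the proof. ∎

**Lemma 7.** The loss $\sum_a(r(\ell_a^*)-r(\ell_a))$ is at most $C((K\bar I_t)^{1/2}+\bar I_t)$ under Algorithm 1. It is at most $C((K\bar I_t)^{1/2}+1+\bar I_th^{-3})$ under Algorithm 2.

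*Proof.* Put $\ell_a^\circ=\sum_ix_{ia}w_{ia}\le H+1$, and read $h=1$ for Algorithm 1. Concavity and Taylor's theorem at $z_a$ give

$$r(\ell_a^*)-r(\ell_a^\circ)\le p_a(\ell_a^*-\ell_a^\circ)+C(z_a-\ell_a^\circ)^2.$$

By (8), the first terms sum to at most $\sum_{i,a}q_ix_{ia}(1-e^{-\eta_{ia}})\le C\sqrt{KI}$. By (5), (6) and (11), $|z_a-\ell_a^\circ|\le\varepsilon+Ch^{-1}\sum_ix_{ia}\eta_{ia}$. By Cauchy–Schwarz, the second terms therefore sum to at most $CIh^{-2}$. This settles Algorithm 1.

In Algorithm 2, passing from $x$ to $\bar x$ moves at most $1+\tau N$ units of mass. This costs at most $C(1+\Lambda)$, and Lemma 6 applies. ∎

### C.3 Proof of Theorems 1 and 2

Let $\Sigma=\sum_t\max_a(\ell_t^*(a)-\ell_t(a))_+$. Any round contributes at most $H$ to $\Sigma$ and at most $CK$ to $\mathcal R_T^{\rm sat}$. The failure of (6) therefore contributes $O(1)$ to both expectations. By Lemma 3, irregular rounds contribute $\tilde O(d)$ and $\tilde O(dK)$, respectively.

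For $\alpha\in(0,1]$, Lemma 3 and the inequalities of Hölder and Jensen give

$$\mathbb E\sum_{t\text{ regular}}\bar I_t^{\,\alpha}=\tilde O\big(d^{2\alpha}T^{1-\alpha}\big).$$

Now sum Lemmas 4, 6 and 7 over the regular rounds. For Algorithm 1, two simplifications apply. The term $\bar I_t$ in Lemma 7 can be dropped, because $\min\{K,\bar I_t\}\le(K\bar I_t)^{1/2}$. The contribution of irregular rounds to $\Sigma$ is absorbed, because $\min\{d,T\}\le(dT)^{2/3}$. This proves the bounds on $\mathbb E\mathcal R_T^{\rm sat}$, and the arm-wise bounds with $\Sigma$ in place of $\mathcal R_T^{\rm arm}$.

It remains to pass to the realized allocations. By (7), for each arm $a$,

$$\exp\Big(\mu_{\max}^{-1}\sum_{t'\le t}\big((1-e^{-\lambda})\ell_{t'}(a)-\lambda L_{t'}(a)\big)\Big)$$

is a supermartingale. Take $\lambda=T^{-1/2}$. Markov's inequality and a union bound show that, with probability at least $1-1/T$, every arm satisfies

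$$\sum_tL_t(a)\ge(1-\lambda/2)\sum_t\ell_t(a)-\mu_{\max}\sqrt T\ln(KT).$$

We have $\sum_t\ell_t(a)\ge\sum_t\ell_t^*(a)-\Sigma$ and $\sum_t\ell_t^*(a)\le HT$. Hence $\mathbb E\mathcal R_T^{\rm arm}\le\mathbb E\Sigma+\tilde O(\sqrt T)$.

The last statement of Theorem 2 follows by substitution, since $T/K\le T^{3/4}K^{-1/4}$ for $K\ge T^{1/3}$. When $d^2>KT$, it follows instead from $\mathcal R_T^{\rm arm}\le HT$. ∎

## Appendix D. Details of Section 4.3

Write $G=\mathcal R_T^{\rm arm}$, $\mu_0=\mu(0)$ and $\mu_-=\mu(-D/2)<\mu_0$. In all instances, $\theta^*=(D/2,\vartheta)$ with $\|\vartheta\|_2\le D/2$. Each arm has one *resident* user, whose feature on that arm is $0$. Unless stated otherwise, a resident's feature on every other arm is $-e_1$. Such pairs have mean $\mu_-$ and are called *poor*. Let $P_0$ be the law of the interaction when $\vartheta=0$.

We use the Bretagnolle–Huber inequality $P(\mathcal A)+P'(\mathcal A^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ and the chain rule for relative entropy (Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1). An observation whose natural parameter changes from $0$ to $z$ contributes $\Psi(z)-\Psi(0)-z\mu_0\le L_\mu z^2/2$. In particular,

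$$\mathrm{KL}(P_0\|P_1)\le1\ \Longrightarrow\ P_0(\mathcal A)+P_1(\mathcal A^c)\ge1/6.\tag{12}$$

### D.1 Chain instances

Let $N=K$. Form $M\ge1$ disjoint chains of $k\ge2$ arms each. For $j<k$, give the resident of the $j$th arm of a chain the feature $e_2$ on the next arm, and call this pair *forward*. Let $P_1$ be the law when $\theta^*=(D/2)e_1+\xi e_2$. Under $P_0$, (1) shows that it is optimal to keep all residents at home, so every share equals $\mu_0$.

**Lemma 8.** There are constants $c_0,c_1>0$ with the following property. If $0<\xi\le c_0/k^2$, then under $P_1$ some set $E$ of chain arms satisfies

$$\Gamma:=\sum_{a\in E}(\ell^*(a)-\mu_0)\ge c_1Mk^2\xi.$$

*Proof.* Put $\gamma=\mu(\xi)/\mu_0$ and $\delta=\ln\gamma$, so that $c\xi\le\delta\le C\xi$. For $\rho\in[1,k]$ and $j\in[k]$, define $\zeta_j$ by $r'(\zeta_j)=r'(\mu_0)\gamma^{\rho-j}$. For small $c_0$, (3) shows that $\zeta_j$ exists in $[\mu_0/2,3\mu_0/2]$, increases with $j$, and satisfies

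$$|j-\rho|\,\delta/B\le|\zeta_j-\mu_0|\le k\delta/A.$$

Put $f_0=0$ and $f_j=\gamma f_{j-1}+1-\zeta_j/\mu_0$. Then $\gamma^{-j}f_j=\sum_{l\le j}\gamma^{-l}(1-\zeta_l/\mu_0)$. We have $f_k\le0$ at $\rho=1$ and $f_k\ge0$ at $\rho=k$, so we can choose $\rho$ with $f_k=0$. The summands change sign once, from positive to negative, so all $f_j\ge0$. Also $f_j\le\gamma^kk^2\delta/(A\mu_0)\le1$ for small $c_0$.

In every chain, send resident $j$ forward with probability $f_j$, and otherwise keep all residents at home. The $j$th arm then has load $\mu_0(1-f_j)+\gamma\mu_0f_{j-1}=\zeta_j$. For $j<k$, resident $j$ is indifferent between its home and forward arms, since $r'(\zeta_j)=\gamma r'(\zeta_{j+1})$. All marginal satisfactions are within a factor $\gamma^k$ of each other. For small $c_0$ this is at most $\mu_0/\mu_-$, so no poor pair is preferred. By (1), the lottery is optimal.

Finally, $\sum_j(\zeta_j-\mu_0)=\mu_0(\gamma-1)\sum_jf_j\ge0$ and $\sum_j|j-\rho|\ge\lfloor k^2/4\rfloor\ge k^2/5$. Hence $\sum_j(\zeta_j-\mu_0)_+\ge k^2\delta/(10B)$. Let $E$ consist of the arms with $\zeta_j>\mu_0$. ∎

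Let $Y$ and $Z$ count the forward and poor assignments over all rounds. Let $L_t^0(a)$ be the load of $\pi_t$ evaluated with the means of $P_0$. Put

$$X=\sum_t\sum_{a\in E}(L_t^0(a)-\mu_0),\qquad\mathcal A=\{X+L_\mu\xi Y\ge T\Gamma/2\}.$$

Under $P_1$, we have $\sum_{a\in E}R_T(a)\ge T\Gamma-X-L_\mu\xi Y$. Thus $MkG\ge T\Gamma/2$ on $\mathcal A^c$. If $\mathrm{KL}(P_0\|P_1)\le1$, then (12) and Markov's inequality give

$$\frac16\le P_0(\mathcal A)+\frac{2MkW}{T\Gamma}.\tag{13}$$

Under $P_0$, each poor assignment loses $\mu_0-\mu_-$, so

$$\sum_aR_T(a)=(\mu_0-\mu_-)Z\ge0.\tag{14}$$

This has three consequences under $P_0$:

$$X\le KG,\qquad X\le MkG+\mu_0Z,\qquad\mathbb E_0Z\le CS.\tag{15}$$

The first holds because $X=-\sum_{a\in E}R_T(a)\le\sum_{a\notin E}R_T(a)$. For the second, apply the same argument to the chain arms alone. Other users can reach these arms only through poor pairs, so their regrets sum to at least $-\mu_0Z$. The third follows from (14) and $r(\mu_0)-r(\ell)\ge r'(\mu_0)(\mu_0-\ell)$.

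### D.2 Proof of Theorem 3

Fix a constant $K_0$ with $K_0^{1/4}\ge\max\{2,4L_\mu/c_1\}$. In each case below, $c_2$ is a sufficiently small constant.

**Part (a) for $K<K_0T^{1/3}$.** Take $M=1$, $k=K$ and $\xi=c_2/(KT^{1/3})$. Lemma 8 applies and gives $T\Gamma\ge c_1c_2KT^{2/3}$.

Work under $P_0$. By (14), $Z\le CKG$. If resident $j$ is sent forward $Y_j$ times, then the first $j$ arms have total regret at least $\mu_0(Y_j-Z)$. Hence $Y_j\le CKG$, and $Y\le CK^2G$.

We may assume $W\le T^{2/3}$. Then

$$\mathrm{KL}(P_0\|P_1)\le C\xi^2K^2W\le Cc_2^2\le1.$$

By (15), we also have $X+L_\mu\xi Y\le2KG$, so $P_0(\mathcal A)\le4KW/(T\Gamma)$. Now (13) gives $W\ge cT^{2/3}$.

**Part (a) for $K\ge K_0T^{1/3}$.** Let $m$ be any integer with $K_0T^{1/3}\le m\le K$. Take

$$k=\lceil(mT)^{1/4}\rceil\le m,\qquad M=\lfloor m/k\rfloor,\qquad\xi=c_2/k^2.$$

Since $Y\le MkT\le mT$, we have $\mathrm{KL}(P_0\|P_1)\le L_\mu c_2^2/2\le1$. Lemma 8 gives $T\Gamma\ge c_1c_2MT\ge c(mT)^{3/4}$. Since $k\ge4L_\mu/c_1$, we also have $L_\mu\xi Y\le T\Gamma/4$. Hence $P_0(\mathcal A)\le4\,\mathbb E_0X_+/(T\Gamma)$.

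By (13) and (15), there is a constant $c_3>0$ such that

$$c_3(mT)^{3/4}\le\min\{KW,\ mW+S\}.\tag{16}$$

Taking $m=K$ gives $W\ge c_3T^{3/4}K^{-1/4}$.

**Part (b).** Let $W\le cT^{2/3}$ with $c$ small. The first case above forces $K\ge K_0T^{1/3}$. Put $m=\lfloor(c_3/2)^4T^3/W^4\rfloor$. The bound just proved gives $m\le K$, and the smallness of $c$ gives $m\ge K_0T^{1/3}$. Since $mW\le(c_3/2)(mT)^{3/4}$, (16) yields

$$S\ge(c_3/2)(mT)^{3/4}\ge cT^3/W^3.$$

**Part (c).** For $K\le T$ the claim follows from (a), so let $K>T$. There are unit vectors $g_1,\dots,g_K\in\mathbb R^{d-1}$ with pairwise inner products at most $1/2$. Indeed, by Hoeffding's inequality, normalized random sign vectors fail with probability at most $\binom K2e^{-(d-1)/8}<1$.

Use no chains, and add one *visitor* with feature $(0,g_a)$ on arm $a$. Put $\xi=c_2/\sqrt T$, and let $P^{(a)}$ be the law when $\vartheta=\xi g_a$. Only the visitor's feedback changes, so $\mathrm{KL}(P_0\|P^{(a)})\le L_\mu\xi^2T/2\le1$.

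We claim that $\ell^*(a)\ge\mu_0+c_4\xi$ under $P^{(a)}$, for a constant $c_4>0$. By (1), an arm with the smallest share keeps its resident, so every share is at least $\mu_0$. If arm $a$ receives both its resident and the visitor with probability one, then $\ell^*(a)\ge2\mu_0$. Otherwise one of them is also sent elsewhere, and (1) gives

$$r'(\ell^*(a))\le r'(\mu_0)\max\{\mu_-/\mu_0,\ \mu(\xi/2)/\mu(\xi)\}.$$

The claim then follows from (3).

Put $X_a=\sum_t(L_t^0(a)-\mu_0)$, and let $Y_a$ count the visits to arm $a$. Under $P_0$, every share is $\mu_0(1+1/K)$, so $X_a\ge-G$. Also $\sum_aX_a\le\mu_0T$ and $\sum_aY_a=T$. Hence $\sum_a(X_a)_+\le KG+\mu_0T$. Since $K>T$, some arm $a$ satisfies

$$\mathbb E_0\big[(X_a)_++L_\mu\xi Y_a\big]\le W+C.$$

Let $\mathcal A=\{X_a+L_\mu\xi Y_a\ge c_4\xi T/2\}$. Under $P^{(a)}$, we have $R_T(a)\ge c_4\xi T/2$ on $\mathcal A^c$. By (12) and Markov's inequality,

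$$\frac16\le\frac{2(2W+C)}{c_4\xi T}.$$

Therefore $W\ge c\sqrt T-C$. ∎
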